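\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Entropy coding automata for generic hidden Markov sources:\\ the fractional bit costs one extra dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entropy coding automaton reads the data once, changing state and emitting whole bits at each symbol. We determine, up to logarithmic factors, the smallest loss $\Delta H_K$ that a lossless automaton with $K$ states can have on a hidden Markov source. The source may have any number $d\ge2$ of hidden states, provided that its matrices are positive, invertible and satisfy the usual minimality condition. The answer is the $K$-point quadratic quantization error of the product of the Blackwell measure and the uniform measure on a circle. The circle represents the fractional bit that has not yet been emitted. The bound is attained by automata which, like asymmetric numeral systems, are decoded backwards.

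For two hidden states we obtain $\Delta H_K=K^{-\gamma+o(1)}$ with an explicit $\gamma\in[1,2)$, under a separation condition that holds for almost every source. We exhibit a noisy binary Markov chain on which the best coder loses $K^{-1+o(1)}$ bits per symbol, although a predictor with as many states loses only $O(K^{-2})$.
\end{abstract}

\section{Introduction}

A symbol of probability $p$ is worth $\lg(1/p)$ bits ($\lg=\log_2$), but a coder can emit only whole bits. Duda's asymmetric numeral systems (ANS) \cite{duda} keep the remainder in the state of a finite automaton with rules
\[
(\text{state},\ \text{symbol})\ \longrightarrow\ (\text{bit sequence},\ \text{new state}).
\]
For memoryless sources Duda observed that the loss $\Delta H$, the excess of the rate over the entropy, falls roughly as the inverse square of the number of states. He closed by asking for a treatment of correlated sources, and whether his automata are the best possible.

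For a correlated source the state has two jobs. It must remember enough of the past to predict the next symbol, and it must hold the fractional bit. Both are functions of the past, so one might hope to use the same memory for both. We show that for generic hidden Markov sources this is impossible. We also show that almost nothing else has to be stored.\\

A hidden Markov source over $\A=\{0,\dots,n-1\}$, $n\ge2$, is given by nonnegative $d\times d$ matrices $M_s$ whose sum $M$ is stochastic, with stationary row vector $\pi$. A word $w=s_1\cdots s_m$ has probability
\[
P(w)=\pi M_w\one,\qquad M_w=M_{s_1}\cdots M_{s_m}.
\]
We call the source \emph{regular} if $d\ge2$ and
\begin{itemize}
\item every $M_s$ is invertible and has positive entries,
\item the vectors $\pi M_w$ span $\mathbb R^d$, and so do the vectors $M_w\one$ (minimality).
\end{itemize}
For given $n$ and $d$, these conditions exclude only a null set of parameters.

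The \emph{belief} is the conditional distribution of the hidden state given all past symbols. Its law $\nu$ is the \emph{Blackwell measure} \cite{blackwell}. We add one coordinate $\theta$, uniform on the circle $\mathbb T=\mathbb R/\mathbb Z$, and define the quantization error
\begin{equation}\label{Q}
Q_K=\inf_{|Z|\le K}\iint \dist\big((u,\theta),Z\big)^2\,d\nu(u)\,d\theta .
\end{equation}
Let $\Delta H_K$ be the infimum of the loss over all lossless coding automata with at most $K$ states. All memory is counted, including that of the model.

\begin{theorem}\label{main}
For every regular source there are $c,C>0$ such that for all large $K$
\[
c\,\frac{Q_K}{(\lg K)^2}\ \le\ \Delta H_K\ \le\ C(\lg K)^4\,Q_K .
\]
The upper bound is attained by an automaton that is decoded backwards with one prefix code per state. In particular,
$K^{-2+c}\le\Delta H_K\le K^{-2/d+o(1)}$.
\end{theorem}

To read the result, suppose that balls of radius $r$ centered in the support of $\nu$ have mass of order $r^D$. Then $Q_K$ has order $K^{-2/(D+1)}$: the coder pays for one more dimension than the beliefs occupy. In general $\nu$ is less uniform, and a good coder uses different precision for different beliefs.

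For $d=2$ we can compute the exponent. Put $\delta(w)=|\det M_w|/P(w)^2$. For $q\in[0,1]$ and large $k$, define $\alpha_k(q)$ by
\begin{equation}\label{alpha}
\sum_{|w|=k}P(w)^q\,\delta(w)^{\alpha_k(q)}=1 ,
\end{equation}
and let $\alpha(q)=\lim_k\alpha_k(q)$. Reading $w$ changes a belief $u$ into $f_w(u)=uM_w/(uM_w\one)$. We call the source \emph{separated} if there is $c>0$ such that, for infinitely many $m$, any two different words of length $m$ satisfy $\sup_u|f_w(u)-f_{w'}(u)|\ge c^m$. The images of these maps may overlap.

\begin{theorem}\label{two}
Let the source be regular and separated, with $d=2$. Let $q_0$ be the solution of $\alpha(q)=3q-1$. Then
\[
\Delta H_K=K^{-\gamma+o(1)},\qquad
\gamma=\max_{q_0\le q\le1}\frac{1+q-\alpha(q)}{2q}\in[1,2).
\]
If the entropy rate $H$ satisfies $3H\ge\sum_sP(s)\lg(1/|\det M_s|)$, then $\gamma=1$. Almost every source with $d=2$ is regular and separated.
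\end{theorem}

For example, take a binary Markov chain that flips with probability $1/10$, and change each of its bits independently with probability $1/3$. The number of states for a loss $\Delta$ is as follows.
\begin{center}
\begin{tabular}{l|l}
predictor with logarithmic loss & $O(\Delta^{-1/2})$ suffice\\ \hline
coder of Section \ref{upper} & $\Delta^{-1-o(1)}$ suffice\\ \hline
any lossless coder & $\Delta^{-1+o(1)}$ are necessary
\end{tabular}
\end{center}

Our coders are the finite-state encoders of Ziv and Lempel \cite{zl}. For a fixed symbol distribution, bounds of order $1/K$ were proved for tabled ANS by Kosolobov \cite{kos}, and by Yamamoto and Iwata \cite{yi}. The latter also introduced the wider class of backward decoded automata to which our construction belongs. Merhav \cite{merhav} proved that the Kraft matrix of a lossless automaton has spectral radius at most one, and asked about the converse. Lemma \ref{kraft} is an approximate converse.

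For hidden Markov sources, the closest earlier work concerns prediction. Marzen and Crutchfield \cite{mc} bound the number of predictive features from above through the dimension of the beliefs. Feng and Meng \cite{fm} analyze the rounded belief, and find the order $\Theta(\lg(1/\epsilon))$ of the number of memory bits needed for accuracy $\epsilon$ with two hidden states. Finite-state prediction and compression are equivalent when the number of states is unrestricted \cite{dllm}. The table shows that they differ polynomially when it is counted.

Several of our tools come from elsewhere. The lower bound needs a quantitative form of the uniform distribution of the fractional bit, which Duda motivated heuristically for ANS. We prove it by adapting Dolgopyat's cancellation method \cite{dol}. The construction combines integer range splitting \cite{hv}, state splitting by an approximate eigenvector \cite{ach}, and Elias's division of a set into blocks whose sizes are powers of two \cite{elias,bcg}. Theorem \ref{two} relies on a dimension theorem of Hochman and Solomyak \cite{hs}, in the form given by Rapaport \cite{rap}. Its formula is related to the description of quantization by $L^q$ spectra \cite{knz}, and to the spectra of overlapping self-similar measures \cite{bf}.

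\section{Basic concepts}

From now on the source is regular. Positive constants $c,C$ may change from line to line. They depend only on the source, as do the constants implied by $\lesssim$ and $\asymp$.

\subsection{Coding automata}

A \emph{coder} has a finite set of states and an initial state $x_0$. Reading a word $w$ from state $x$, it emits $\ell(x,w)$ bits and arrives at state $x\cdot w$. A step may emit no bits. The coder is \emph{lossless} if two different words of equal length, read from $x_0$, never give both the same output and the same final state. For the source sequence $(S_t)$, its loss is
\[
\Delta H=\lim_{m\to\infty}\frac1m\,\mathbb E\,\ell(x_0,S_1\cdots S_m)-H .
\]
The limit exists because the hidden state and the coder state together form a finite Markov chain.

In a \emph{stack coder}, among the transitions entering any given state, no output is a suffix of another or equal to another. Read backwards, these outputs form a prefix code. The decoder starts from the final state and the end of the stream, and recovers the transitions one at a time. Stack coders are therefore lossless.

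The \emph{Kraft matrix} of a transition rule with lengths $\ell$ is
\[
G_{xy}=\sum_{s:\ x\cdot s=y}2^{-\ell(x,s)} .
\]

\subsection{Beliefs}

Let $\varepsilon$ be the smallest entry of the matrices $M_s$, and let $U$ be the set of probability vectors with all entries at least $\varepsilon/2$. It contains $\pi$ and the image of every $f_s$. Write $P_u(w)=uM_w\one$. Then
\[
\varepsilon\le P_u(s)\le1-\varepsilon,\qquad
P_u(ww')=P_u(w)P_{f_w(u)}(w'),\qquad f_{ww'}=f_{w'}\circ f_w .
\]
On $U$ we use the Hilbert metric
\[
\rho(u,u')=\ln\max_i\frac{u_i}{u'_i}-\ln\min_i\frac{u_i}{u'_i},
\]
which is equivalent there to the Euclidean one. Closed balls are denoted by $B(u,r)$. For some $\kappa<1$,
\begin{equation}\label{contr}
\rho(f_s(u),f_s(u'))\le\kappa\rho(u,u'),\qquad
\Big|\ln\frac{P_u(w)}{P_{u'}(w)}\Big|\le\rho(u,u').
\end{equation}
The first inequality is Birkhoff's contraction theorem for positive matrices \cite{birk}. The second follows from the definition of $\rho$, and gives $P_u(w)\asymp P(w)$ and $P(ww')\asymp P(w)P(w')$.

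Extend the source to a two-sided stationary sequence. The belief at time $t$ is $u_t=\lim_mf_{S_{t-m}\cdots S_t}(\pi)$. It has law $\nu$ and mean $\pi$. Given the past, the future has law $P_{u_t}$. Hence
\begin{equation}\label{stat}
H=-\mathbb E\lg P_{u_0}(S_1),\qquad
\nu(E)=\sum_s\int_{f_s^{-1}(E)}P_u(s)\,d\nu(u).
\end{equation}
Every $f_s$ thus maps the support $\Lambda$ of $\nu$ into itself. The set $\Lambda$ has more than one point, since otherwise every $\pi M_w$ would be a multiple of $\pi$.

On $U\times\mathbb T$ we use the maximum of the two distances. Using this metric in (\ref{Q}), and requiring $Z\subset U\times\mathbb T$, changes $Q_K$ by a bounded factor. The circle alone gives $Q_K\gtrsim K^{-2}$, and a uniform grid gives $Q_K\lesssim K^{-2/d}$.

\subsection{Dependence across a word}

Let $\wedge^2M_w$ be the matrix of $2\times2$ minors of $M_w$, and put
\[
\delta(w)=\|{\wedge^2}M_w\|/P(w)^2,
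\]
with the operator norm. For $d=2$ this agrees with the earlier definition. It measures how strongly the symbols before $w$ interact with those after it.

\begin{lemma}\label{four}
There is an integer $k_0$ with the following property. For all $u\in U$ and all words $w,z$, there are $a_1,a_2,b_1,b_2\in\A^{k_0}$ such that
\begin{equation}\label{cross}
\left|\lg\frac{P_u(a_1wb_1z)\,P_u(a_2wb_2z)}{P_u(a_1wb_2z)\,P_u(a_2wb_1z)}\right|\asymp\delta(w).
\end{equation}
Moreover, $\delta(w)\lesssim\kappa^{|w|}$, and $\delta(ws),\delta(sw)\gtrsim\delta(w)$ for every symbol $s$.
\end{lemma}

\begin{proof}
Let $v$ be $M_z\one$ divided by its largest entry, so $v\in[\varepsilon,1]^d$. Choose words $w_1,\dots,w_d$ for which the $\pi M_{w_i}$ form a basis. Since $M^j\to\one\pi$, for large $k_0$ the vectors $uM^{k_0-|w_i|}M_{w_i}$ form a basis for every $u\in U$. Each is a sum of vectors $uM_a$ with $|a|=k_0$, so these vectors span $\mathbb R^d$. Likewise, $M^jv\to(\pi v)\one$ shows that the $M_bv$ with $|b|=k_0$ span $\mathbb R^d$ for every $v\in[\varepsilon,1]^d$.

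The four numbers $uM_{a_i}M_wM_{b_j}v$ have order $P(w)$. Thus the left side of (\ref{cross}) is comparable to the absolute value of their $2\times2$ determinant, divided by $P(w)^2$. By the Cauchy--Binet formula, this determinant is
\[
(uM_{a_1}\wedge uM_{a_2})\,R\,(M_{b_1}v\wedge M_{b_2}v),\qquad R=\wedge^2M_w .
\]
By the spanning property, its largest absolute value over the four words is positive for every matrix $R\ne0$. Compactness in $(u,v,R/\|R\|)$ makes that value comparable to $\|R\|$. This proves (\ref{cross}).

By (\ref{contr}), the left side of (\ref{cross}) is $\lesssim\rho(f_{a_1w}(u),f_{a_2w}(u))\lesssim\kappa^{|w|}$. The last claim holds because $\wedge^2M_s$ is invertible and $P(ws),P(sw)\le P(w)$.
\end{proof}

\section{Stack coder with variable precision}\label{upper}

An arithmetic coder stores the size of a range and its position. The size alone determines the number of emitted bits. We will keep the size, and replace the position by a register with only logarithmically many values.

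\subsection{From lengths to bit sequences}

\begin{lemma}\label{kraft}
Consider a transition rule on $N$ states with nonnegative integer lengths $\ell(x,s)$. Suppose that its Kraft matrix has spectral radius at most $1-\eta$, where $0<\eta<1$. Then there is a stack coder with at most $N(\lceil\lg(1/\eta)\rceil+2)$ states whose output length on $w$ differs from $\ell(x_0,w)$ by an amount bounded independently of $w$.
\end{lemma}

\begin{proof}
Put $\beta=1-\eta/2$. The row vector $m=\sum_{j\ge0}\beta^{-j}\one^{\mathsf T}G^j$ is positive and satisfies $mG\le\beta m$. Round each $m(x)$ down to its leading $\lceil\lg(1/\eta)\rceil+2$ binary digits, obtaining
\[
\hat m(x)=\sum_{j\in E(x)}2^j\ \ge\ \beta m(x)
\]
for a set $E(x)$ of integers. Then $\hat mG\le mG\le\hat m$.

The new states are the pairs $(x,j)$ with $j\in E(x)$, and any pair $(x_0,j)$ can be the initial one. Give the transition from $(x,j)$ on symbol $s$ the size $2^{j-\ell(x,s)}$. For a fixed $y$, the transitions with $x\cdot s=y$ have total size $(\hat mG)(y)\le\hat m(y)$. Lay them out as consecutive intervals from $0$, in order of decreasing size. Each starts at a multiple of its length, so it is a dyadic interval inside $[0,\hat m(y))$.

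The maximal dyadic intervals inside $[0,\hat m(y))$ have lengths $2^{j'}$, one for each $j'\in E(y)$. Send a transition to the state $(y,j')$ whose interval contains its own. Let it emit the binary address of the smaller interval in the larger one, reversed. Disjoint dyadic intervals have prefix-free addresses, so this is a stack coder. The address has $\ell(x,s)+j'-j$ bits, and the terms $j'-j$ telescope.
\end{proof}

\subsection{Choosing the precision}

Think of $\tau>0$ as the price of one state. A cell of radius $r$ around $(u,\theta)$ has mass about $r\nu(B(u,r))$ and squared error about $r^2$. This suggests the local precision
\[
r(u)=r_\tau(u)=\min\{r>0:\ r^3\nu(B(u,r))\ge\tau\}.
\]
By inclusion of balls, $r$ is $1$-Lipschitz. Also $r\ge\tau^{1/3}$, and by compactness $r\to0$ uniformly on $\Lambda$ as $\tau\to0$. Define
\[
F(\tau)=\int r_\tau^2\,d\nu,\qquad N(\tau)=F(\tau)/\tau .
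\]
These will be the loss and the number of states, up to logarithms. For $t\ge1$ we have $r_\tau\le r_{t^3\tau}\le tr_\tau$. Hence $N$ is continuous, and
\begin{equation}\label{scale}
F(t^3\tau)\le t^2F(\tau),\qquad N(t^3\tau)\le N(\tau)/t,\qquad N(\tau)\ge\tau^{-1/3}.
\end{equation}

\begin{lemma}\label{net}
Fix $\sigma\in(0,1/2]$. For small $\tau$ the following hold.
\begin{enumerate}
\item[(a)] There are points $o_i\in\Lambda$, with $r_i=r(o_i)$, such that $\rho(o_i,o_j)\ge2r_i+2r_j$ for $i\ne j$, and $\sum_i1/r_i\asymp N(\tau)$.
\item[(b)] There is a finite grid $\mathcal G\subset\Lambda$ such that each $u\in\Lambda$ is within $\sigma r(u)$ of $\mathcal G$, and $\sum_{g\in\mathcal G}1/r(g)\le C_\sigma N(\tau)$.
\item[(c)] If $K\le cN(\tau)$, then $Q_K\gtrsim F(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $o_i$ successively. Call $u\in\Lambda$ eligible if $\rho(u,o_j)\ge2r(u)+2r_j$ for all points chosen so far, and take an eligible point with the smallest $r$. The process ends because $r\ge\tau^{1/3}$. Put $\Sigma=\sum_i1/r_i$.

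Every $u\in\Lambda\cap B(o_i,r_i)$ has $r(u)\ge r_i/2$. Otherwise $u$ would have been eligible at step $i$, with a smaller value of $r$. These balls are disjoint, so
\begin{equation}\label{Flow}
F(\tau)\ge\sum_i\frac{r_i^2}4\,\nu(B(o_i,r_i))\ge\frac{\tau\Sigma}4 .
\end{equation}

Assign each $u\in\Lambda$ to the step $i$ after which it stops being eligible. Then $r_i\le r(u)$ and $\rho(u,o_i)<4r(u)$. For $j\ge0$, let $\Lambda_{ij}$ consist of the points assigned to $i$ with $2^jr_i\le r(u)<2^{j+1}r_i$. This set lies in a ball of radius $2^{j+3}r_i$. A maximal subset with mutual distances above $\sigma2^jr_i$ therefore has at most $C_\sigma$ points. Let $\mathcal G$ be the union of such subsets. Summing over $j$ gives $\sum_g1/r(g)\le C_\sigma\Sigma$, which with (\ref{Flow}) proves (b).

Now use this grid with $\sigma=1/2$. Each $u\in\Lambda$ lies in some $B(g,r(g)/2)$ with $r(u)\le2r(g)$. By the definition of $r(g)$, this ball has mass less than $8\tau/r(g)^3$. Thus $F(\tau)\le\sum_g32\tau/r(g)\lesssim\tau\Sigma$, which completes (a).

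For (c), let $|Z|\le\Sigma/8$. Let $K_i$ count the points of $Z$ whose first coordinate is at distance less than $2r_i$ from $o_i$. No point is counted twice, so the indices with $K_i>1/(4r_i)$ contribute at most $\Sigma/2$ to $\Sigma$. For any other index, at least half of the circle is at distance at least $r_i$ from the second coordinates of those $K_i$ points. Hence $B(o_i,r_i)\times\mathbb T$ contributes at least $r_i^2\nu(B(o_i,r_i))/2\ge\tau/(2r_i)$ to (\ref{Q}). The total is at least $\tau\Sigma/4\asymp F(\tau)$.
\end{proof}

\subsection{Algorithm}

Fix $\sigma$ so small that $(1+\sigma)\kappa<1$ and $(1+\sigma)(1-\varepsilon)^{2/3}<1$. Take the grid of Lemma \ref{net} for a small $\tau$. For $g\in\mathcal G$, let $g\cdot s$ be a grid point within $\sigma r(f_s(g))$ of $f_s(g)$. As in ANS, we use intervals of the form
\[
I_g=\{l_g,\dots,2l_g-1\},\qquad l_g=\lceil1/r(g)\rceil .
\]
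For each $A\in I_g$, fix integers $A_s$ with
\[
\sum_sA_s=A,\qquad |A_s-AP_g(s)|<1,
\]
for example by rounding cumulative sums. For small $\tau$ we have $A_s/A\ge\varepsilon/2$.

Let $J$ be a positive integer. We first define transitions and lengths on the triples $(g,A,i)$, where $A\in I_g$ and $0\le i<J$. The step on symbol $s$ is:
\begin{enumerate}
\item Set $g'=g\cdot s$.
\item Find $k\ge0$ with $2^kA_s\in I_{g'}$. Set $A'=2^kA_s$ and $\ell=k$.
\item Set $i'=i+1$ if $s=0$, and $i'=0$ otherwise. If $i'=J$, reset it to $0$ and add $1$ to $\ell$.
\end{enumerate}

Step 2 requires $A_s<2l_{g'}$. To check it, note that (\ref{contr}) and (\ref{stat}) give
\[
\nu(B(f_s(g),r(g)))\ge e^{-r(g)}P_g(s)\,\nu(B(g,r(g))).
\]
So $r(f_s(g))\le(e^{r(g)}/P_g(s))^{1/3}r(g)$. Since $r(g')\le(1+\sigma)r(f_s(g))$, for small $\tau$
\[
\frac{P_g(s)}{r(g)}\le\frac{(1+\sigma)e^{r(g)/3}(1-\varepsilon)^{2/3}}{r(g')}\le\frac{1-c}{r(g')} .
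\]
Thus $A_s\le2P_g(s)/r(g)+2<2/r(g')\le2l_{g'}$, as required.

Step 3 wastes an occasional bit in order to push the spectral radius below one. Without that bit, the vector $v(g,A,i)=A$ would satisfy $Gv=v$, because $\sum_s2^{-k}A'=\sum_sA_s=A$. From any state, the word $0^J$ accounts for at least a fraction $(\varepsilon/2)^J$ of the corresponding $J$-step sum, and it incurs the extra bit. Therefore
\[
G^Jv\le\big(1-\tfrac12(\varepsilon/2)^J\big)v .
\]
Lemma \ref{kraft} applies with $\eta=(\varepsilon/2)^J/(2J)$. It gives a stack coder whose number of states is
\begin{equation}\label{states}
\lesssim J^2\sum_gl_g\lesssim J^2N(\tau).
\end{equation}

\subsection{Upper bound for $\Delta H$}\label{ub}

In step 2 we have $k=\lg(A/A_s)+\lg A'-\lg A$, and the last two terms telescope. Hence, apart from the extra bits, the coder pays the logarithmic loss of the prediction $(A_s/A)_s$. The extra bits have frequency at most $P(0^J)\le(1-\varepsilon)^J$.

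Let $g_t$ be the grid point at time $t$, and put $e_t=\rho(u_t,g_t)$. The predicted probabilities are at least $\varepsilon/2$, and differ from $P_{u_t}(s)$ by $O(e_t+r(g_t))$. Also $r(g_t)\le r(u_t)+e_t$. Bounding the Kullback--Leibler divergence by the $\chi^2$ distance, we get
\[
\Delta H\lesssim\limsup_t\mathbb E\,e_t^2+F(\tau)+(1-\varepsilon)^J .
\]
By (\ref{contr}) and the Lipschitz property of $r$,
\[
e_t\le\kappa e_{t-1}+\sigma\big(r(u_t)+\kappa e_{t-1}\big).
\]
Taking $L^2$ norms and using $(1+\sigma)\kappa<1$ gives $\limsup_t\mathbb E\,e_t^2\lesssim F(\tau)$.

Given a large $K$, choose $J\asymp\lg K$ with $(1-\varepsilon)^J\le K^{-2}$. By (\ref{states}), a sufficiently small $c$ then gives
\begin{equation}\label{ach}
\Delta H_K\lesssim F(\tau)+K^{-2},\qquad\text{where }\ N(\tau)=cK/(\lg K)^2 .
\end{equation}
Put $t=C(\lg K)^2$ with $C$ large. By (\ref{scale}), $N(\tau/t^3)\ge tN(\tau)$, so Lemma \ref{net}(c) applies at $\tau/t^3$. It gives $Q_K\gtrsim F(\tau/t^3)\ge F(\tau)/t^2$. Together with $Q_K\gtrsim K^{-2}$, this proves $\Delta H_K\lesssim(\lg K)^4Q_K$.\\

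A predictor needs only the grid point. For $d=2$, a uniform grid of $K$ points gives $\limsup_te_t\lesssim1/K$. The excess logarithmic loss is then $O(K^{-2})$, as stated in the introduction.

\section{Lower bound for all coding automata}

We will show that the states of any good coder approximate the pair (belief, $\lg$ of the probability modulo 1) over a long stretch of input. First we find the distribution of this pair.

\subsection{Distribution of the fractional bit}

\begin{lemma}\label{equi}
For every $u\in U$, every $T\ge1$ and every $1$-Lipschitz function $\psi$ on $U\times\mathbb T$,
\[
\Big|\sum_{|w|=T}P_u(w)\,\psi\big(f_w(u),\lg P_u(w)\big)-\iint\psi\,d\nu\,d\theta\Big|\lesssim e^{-c\sqrt T}.
\]
\end{lemma}

\begin{proof}
For $y\in\mathbb R$, let $\mathrm e(y)$ be the point of the complex unit circle at $y$ full turns. For an integer $\xi$, define an operator $L_\xi$ on functions on $U$, whose powers are
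\[
L_\xi^m\varphi(u)=\sum_{|w|=m}P_u(w)\,\mathrm e\big(\xi\lg P_u(w)\big)\,\varphi(f_w(u)).
\]

\emph{Nonzero frequencies.} Let $\xi\ne0$. By (\ref{contr}), replacing $u$ with $u'$ changes the coefficient of the word $w$ by $O(|\xi|P(w)\rho(u,u'))$. So there is $C_1\ge1$ such that for all $m$
\begin{equation}\label{LY}
\Lip(L_\xi^m\varphi)\le C_1|\xi|\,\|\varphi\|_\infty+\kappa^m\Lip\varphi .
\end{equation}
Use the norm $\|\varphi\|_\xi=\max\{\|\varphi\|_\infty,\ \Lip\varphi/(2C_1|\xi|)\}$. We claim that, for constants $c_1\in(0,1/4]$ and $C_2$,
\begin{equation}\label{gap}
\|L_\xi^m\varphi\|_\xi\le(1-c_1)\|\varphi\|_\xi,\qquad m=\lceil C_2\lg(2|\xi|)\rceil .
\end{equation}
Let $\|\varphi\|_\xi\le1$. For large $C_2$, (\ref{LY}) bounds the Lipschitz part of the norm by $3/4$. It remains to bound the supremum.

Fix a small $c_0<1$. Let $\mathcal W$ consist of the words $w$ that satisfy $\delta(w)\le c_0/|\xi|$ and have no proper prefix with this property. By Lemma \ref{four}, every infinite sequence has exactly one prefix in $\mathcal W$. These prefixes have length $O(\lg(2|\xi|))$ and satisfy $\delta(w)\asymp c_0/|\xi|$. For large $C_2$, each word of length $m$ is therefore uniquely of the form
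\[
awbz,\qquad a,b\in\A^{k_0},\quad w\in\mathcal W,\quad |z|\ge m/2 .
\]

Fix $u$, $w$ and $z$, and put $p_{ab}=P_u(awbz)$. These $n^{2k_0}$ numbers are mutually comparable. If $c_0$ is small enough, then (\ref{cross}) shows that an alternating sum of four of the numbers $\xi\lg p_{ab}$ has absolute value in $[c,1/2]$. Hence two of them are at distance at least $c/2$ modulo $1$. It follows that
\[
\Big|\sum_{a,b}p_{ab}\,\mathrm e(\xi\lg p_{ab})\Big|\le(1-2c_1)\sum_{a,b}p_{ab},
\]
with $c_1$ independent of $\xi$ and $C_2$. All the points $f_{awbz}(u)$ lie in $f_z(U)$. On this set $\varphi$ varies by at most $2C_1|\xi|\kappa^{m/2}\diam U$, which is below $c_1$ for large $C_2$. So these words contribute at most $(1-c_1)\sum_{a,b}p_{ab}$ to $|L_\xi^m\varphi(u)|$. Summing over $w$ and $z$ proves (\ref{gap}).

As $L_\xi$ does not increase the supremum norm, iteration gives
\begin{equation}\label{decay}
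\|L_\xi^T\varphi\|_\infty\lesssim e^{-cT/\lg(2|\xi|)}\|\varphi\|_\xi .
\end{equation}

\emph{Zero frequency.} Let $w$ have law $P_u$ and length $T$, and let $w'$ be its last $\lfloor T/2\rfloor$ symbols. Then $f_w(u)$ is within $O(\kappa^{T/2})$ of $f_{w'}(\pi)$. The stationary belief has the same approximation by its last symbols. The law of $w'$ is exponentially close to $P$ in total variation, since $M^j\to\one\pi$ exponentially fast. Hence $|L_0^T\varphi(u)-\int\varphi\,d\nu|\lesssim e^{-cT}\Lip\varphi$.

\emph{Summation.} Replace $\psi$ by its Fej\'er mean of order $R\ge2$ in $\theta$. This changes it uniformly by $O((\lg R)/R)$. The Fourier coefficients are $1$-Lipschitz functions of $u$, bounded by $1$ when $\xi\ne0$. By (\ref{decay}), the total error is
\[
\lesssim(\lg R)/R+e^{-cT}+Re^{-cT/\lg(2R)} .
\]
Take $R=\lceil e^{c'\sqrt T}\rceil$ with $c'$ small.
\end{proof}

\subsection{Every coder defines a quantizer}

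Take a lossless coder with at most $K$ states, and discard those not reachable from $x_0$. Words of length $m$ that lead from $x$ to $y$ have different outputs. There are at most $2^j$ outputs of length $j$, so $(G^m)_{xy}\le1+m\max\ell(x,s)$. Thus $G$ has spectral radius at most $1$, as in \cite{zl,merhav}.

Fix $\beta>1$. The positive vector $v=\sum_{j\ge0}\beta^{-j}G^j\one$ satisfies $Gv\le\beta v$. Define
\begin{equation}\label{phat}
\hat p_x(w)=\beta^{-|w|}\,2^{-\ell(x,w)}\,\frac{v(x\cdot w)}{v(x)} .
\end{equation}
These numbers sum to at most $1$ over words of a given length, and $\hat p_x(ww')=\hat p_x(w)\hat p_{x\cdot w}(w')$. The divergences
\[
D_m(u,x)=\sum_{|w|=m}P_u(w)\lg\frac{P_u(w)}{\hat p_x(w)}
\]
are therefore nonnegative, and satisfy the chain rule
\begin{equation}\label{chain}
D_{m+m'}(u,x)=D_m(u,x)+\sum_{|w|=m}P_u(w)\,D_{m'}(f_w(u),x\cdot w).
\end{equation}

For $z>0$, the quantity $z-1-\ln z$ is at least $c\min\{1,(\lg z)^2\}$, and also at least $(\sqrt z-1)^2$. Apply this to $z=\hat p_x(w)/P_u(w)$ and average with weights $P_u(w)$. We obtain
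\begin{align}
D_m(u,x)&\gtrsim\sum_{|w|=m}P_u(w)\,\dist\big(\lg P_u(w)-\lg\hat p_x(w),\ \mathbb Z\big)^2,\label{phase}\\
D_m(u,x)&\gtrsim\sum_{|w|=m}\big(P_u(w)-\hat p_x(w)\big)^2.\label{pred}
\end{align}

Let $V_m$ be the span of the vectors $M_w\one$ with $|w|=m$. These spaces increase, because $M\one=\one$. They stabilize as soon as two consecutive ones agree, because $V_{m+1}=\sum_sM_sV_m$. By minimality $V_d=\mathbb R^d$, so the linear map $u\mapsto(P_u(w))_{|w|=d}$ is injective. For each state $y$, choose $\hat u(y)\in U$ whose image under this map is nearest to $(\hat p_y(w))_{|w|=d}$. By (\ref{pred}) and the triangle inequality,
\begin{equation}\label{belief}
\rho(u,\hat u(y))^2\lesssim D_d(u,y)\qquad\text{for all }u\in U .
\end{equation}

By (\ref{stat}) and (\ref{phat}), $\mathbb E\,D_m(u_0,x_0)/m\to\Delta H+\lg\beta$. Fix $T$ and split $m$ into blocks of length $T+d$, using (\ref{chain}). A pair $(u,x)$ minimizing $D_{T+d}$ must then satisfy
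\[
D_{T+d}(u,x)\le(T+d)(\Delta H+\lg\beta).
\]
For this pair, define a set of at most $K$ points:
\[
Z=\Big\{\Big(\hat u(y),\ \lg\frac{v(y)}{\beta^Tv(x)}\bmod1\Big):\ y\text{ a state}\Big\}.
\]
Since $\ell(x,w)$ is an integer, for $|w|=T$ the number $\lg\hat p_x(w)$ agrees modulo $1$ with the second coordinate of the point of $x\cdot w$. Combining (\ref{chain}), (\ref{phase}) and (\ref{belief}) gives
\[
\sum_{|w|=T}P_u(w)\dist\big((f_w(u),\lg P_u(w)),Z\big)^2\lesssim D_{T+d}(u,x).
\]
The function $\dist(\cdot,Z)^2$ has a bounded Lipschitz constant. We apply Lemma \ref{equi} to it and let $\beta\to1$:
\[
Q_K\le C(T+d)\,\Delta H+Ce^{-c\sqrt T}.
\]
As $Q_K\gtrsim K^{-2}$, some $T\asymp(\lg K)^2$ makes the last term at most $Q_K/2$. This proves $\Delta H_K\gtrsim Q_K/(\lg K)^2$.

\subsection{The inverse square rate is never reached}

Since $\Lambda$ has two points, there are words $b_1,b_2$ of some common length $m$ whose images $f_{b_1}(U)$ and $f_{b_2}(U)$ are at positive distance. Let $B$ be a ball of radius $r$. Each $f_s$ has a Lipschitz inverse on its image, so $U\cap f_w^{-1}(B)$ has diameter at most $2rC^{|w|}$. For small $r$ and $|w|\le c\lg(1/r)$, this set misses one of the two images. For that $i$, the set $f_{b_iw}(U)$ misses $B$, while $P(b_iw)\gtrsim P(w)$.

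Now reveal the past backwards, $m$ symbols at a time. Each of the first $\lfloor c\lg(1/r)/m\rfloor$ blocks rules out $u_0\in B$ with conditional probability bounded away from zero. Hence $\nu(B)\lesssim r^D$ for some $D>0$. So $K$ balls of radius $cK^{-1/(1+D)}$ cover at most half of the mass in (\ref{Q}), and $Q_K\gtrsim K^{-2/(1+D)}$. This gives $\Delta H_K\ge K^{-2+c}$ and completes the proof of Theorem \ref{main}.

\section{Exact exponent for two hidden states}

Let $d=2$. In the coordinate $\ln(u_1/u_2)$, the set $U$ is an interval and $\rho$ is the usual distance. In the coordinate $u_1$, the derivative of $f_w$ is $\det M_w/P_u(w)^2$. So in either coordinate
\begin{equation}\label{der}
|f_w'|\asymp\delta(w),\qquad\diam f_w(U)\asymp\delta(w),\qquad\delta(ww')\asymp\delta(w)\delta(w').
\end{equation}

The sums $\Phi_k(q,a)=\sum_{|w|=k}P(w)^q\delta(w)^a$ thus satisfy $\Phi_{k+m}\asymp\Phi_k\Phi_m$, uniformly for bounded $q$ and $a$. Consequently $\lg\Phi_k$ is within $O(1)$ of a linear function of $k$. For large $k$ it decreases in each of $q$ and $a$ at a rate comparable to $k$. It follows that the limit $\alpha$ exists, and that uniformly on $[0,1]$
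\begin{equation}\label{Phi}
\alpha_k(q)=\alpha(q)+O(1/k),\qquad\Phi_k(q,\alpha(q))\asymp1 .
\end{equation}
Moreover, $\alpha$ is continuous and strictly decreasing, with $\alpha(1)=0$. So $q_0$ is unique and lies in $(1/3,1)$. Put
\[
\gamma(q)=\frac{1+q-\alpha(q)}{2q}.
\]
Then $\gamma(1)=1$, and $\gamma(q)<2$ on $[q_0,1]$, so $1\le\gamma<2$.

\subsection{Upper bound}

Fix $q\in[q_0,1]$ and put $b=3q-1-\alpha(q)\ge0$. For a power of two $r\le1$, let $n_r$ be the number of balls $B_i=B(o_i,r_i)$ of Lemma \ref{net}(a) with $r/2<r_i\le r$. Their centers are at least $2r$ apart, so $n_r\lesssim1/r$.

For a second bound, read the past backwards until the word $w$ read so far first has $\delta(w)\le r/2$. The possible words have $\delta(w)\asymp r$ and length $O(\lg(2/r))$. The belief lies in $f_w(U)$, which meets $O(1)$ of these $n_r$ balls. By subadditivity of $y\mapsto y^q$ and by (\ref{Phi}),
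\[
n_r\Big(\frac\tau{r^3}\Big)^q\le\sum_{r/2<r_i\le r}\nu(B_i)^q\lesssim\sum_wP(w)^q\lesssim r^{-\alpha(q)}\lg(2/r).
\]
Only $O(\lg(1/\tau))$ values of $r$ occur, and for each of them
\[
\frac{n_r}r\lesssim\lg(1/\tau)\min\{r^{-2},\ \tau^{-q}r^b\}\le\lg(1/\tau)\,\tau^{-2q/(b+2)} .
\]
The last step bounds the minimum by the geometric mean with weights $b/(b+2)$ and $2/(b+2)$. Since $(b+2)/(2q)=1+\gamma(q)$, Lemma \ref{net}(a) gives
\[
N(\tau)\le\tau^{-1/(1+\gamma(q))-o(1)},\qquad\text{so}\qquad F(\tau)=\tau N(\tau)\le N(\tau)^{-\gamma(q)+o(1)}.
\]
By (\ref{ach}), $\Delta H_K\le K^{-\gamma+o(1)}$. Separation was not needed here.

\subsection{Lower bound}

We use the following result \cite[Theorem 1.2]{rap}. Let $\{\phi_i\}$ be finitely many real analytic maps of a compact interval into itself, with $0<|\phi_i'|<1$ and no common fixed point. Suppose that they are \emph{exponentially separated}: for some $c>0$ and infinitely many $m$, compositions along different words of length $m$ are at least $c^m$ apart in the supremum norm. Let $\mu$ be a positive probability vector with entropy $h$. Let $\nu_\mu=\sum_i\mu_i\,\phi_i\nu_\mu$ be the stationary measure, and put $\chi=-\sum_i\mu_i\int\lg|\phi_i'|\,d\nu_\mu$. Then
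\begin{equation}\label{dim}
\lim_{r\to0}\frac{\lg\nu_\mu(B(u,r))}{\lg r}=\min\{1,h/\chi\}\qquad\text{for $\nu_\mu$-almost every }u .
\end{equation}

These hypotheses hold for the maps $f_w$, $|w|=k$, on $U$. A common fixed point would make $\Lambda$ a single point. For separation, note that $|f_w(u)-f_{w'}(u)|$ is comparable to $|uM_w\wedge uM_{w'}|/(P(w)P(w'))$. The wedge product is a quadratic polynomial in $u_1$, so separation does not depend on the interval over which the supremum is taken. Appending a common suffix only brings two maps closer. Hence separation at length $m$ gives it at length $k\lfloor m/k\rfloor$.\\

We now choose the words responsible for the quantization error. Fix a large $k$. Define $\gamma_k(q)$ and $q_{0,k}$ with $\alpha_k$ in place of $\alpha$, and let $q$ maximize $\gamma_k(q)$ on $[q_{0,k},1]$. By (\ref{Phi}), the maximum tends to $\gamma$. Put $\mu(w)=P(w)^q\delta(w)^{\alpha_k(q)}$ on $\A^k$, and
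\[
h=\sum_w\mu(w)\lg\frac1{\mu(w)},\quad X=\sum_w\mu(w)\lg\frac1{P(w)},\quad\lambda=\sum_w\mu(w)\lg\frac1{\delta(w)} .
\]
Here $\lambda\asymp k$, both $h$ and $X$ are $O(k)$, and $\chi=\lambda+O(1)$ by (\ref{der}). We have $h=qX+\alpha_k(q)\lambda$. Differentiating (\ref{alpha}) gives $\alpha_k'(q)=-X/\lambda$, and so $\gamma_k'(q)=(h/\lambda-1)/(2q^2)$. This implies
\begin{equation}\label{ratio}
\gamma_k(q)=\frac{X-h+2\lambda}{\lambda+\min\{h,\lambda\}},
\end{equation}
as the three possible cases show:
\begin{itemize}
\item If $h>\lambda$, then $q=1$ and $X=h$. Both sides equal $1$.
\item If $h=\lambda$, then $X=(1-\alpha_k(q))\lambda/q$, and substitution gives (\ref{ratio}).
\item If $h<\lambda$, then $q=q_{0,k}$, so $\lambda+h=q(X+3\lambda)$. Both sides equal $(1-q)/q$.
\end{itemize}

Let $W$ be a concatenation of $j$ independent words of law $\mu$, and write $\mu^j$ for its law. Let $u=f_W(u')$, where $u'$ is independent with law $\nu_\mu$. Then $u$ also has law $\nu_\mu$. Put
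\[
D=\min\{1,h/\chi\}-1/k,\qquad r=2^{-j(\lambda-C_3)},
\]
where $C_3$ is a large constant independent of $k$. Both $P$ and $\delta$ are multiplicative up to a bounded factor per block. So by the law of large numbers, with probability tending to $1$ as $j\to\infty$,
\begin{equation}\label{typ}
P(W)\ge\mu^j(W)\,2^{-j(X-h+C_3)},\qquad\diam f_W(U)\le r .
\end{equation}
By (\ref{dim}), the event $\nu_\mu(B(u,4r))\le r^D$ also has probability tending to $1$.

Given $K$, take the smallest $j$ with $Kr^{1+D}\le1/16$. Let $|Z|\le K$, and let $\theta$ be independent and uniform. For each point of $Z$, the probability that $(u,\theta)$ is within $2r$ of it while $\nu_\mu(B(u,4r))\le r^D$ is at most $4r^{1+D}$. These probabilities sum to at most $1/4$. So for large $K$, with probability at least $1/2$, (\ref{typ}) holds and all of $f_W(U)\times\{\theta\}$ is at distance at least $r$ from $Z$.

This event depends only on $(W,\theta)$. Now let $W$ be the last $jk$ symbols of the actual source. By (\ref{typ}), the event has probability at least $\frac122^{-j(X-h+C_3)}$, and the belief lies in $f_W(U)$. Hence $Q_K\ge\frac12r^22^{-j(X-h+C_3)}$, and by (\ref{ratio})
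\[
\limsup_{K\to\infty}\frac{\lg(1/Q_K)}{\lg K}\le\frac{X-h+2\lambda-C_3}{(\lambda-C_3)(1+D)}=\gamma_k(q)+O(1/k).
\]
Letting $k\to\infty$ and using Theorem \ref{main}, we get $\Delta H_K\ge K^{-\gamma-o(1)}$.

\subsection{Conditions for $\gamma=1$ and for separation}\label{sep}

Put $\Theta=\sum_sP(s)\lg(1/|\det M_s|)$, and let $H_k$ be the entropy of $k$ source symbols. Under $P$, the mean of $\lg(1/\delta(w))$ over words of length $k$ is $k\Theta-2H_k$. Jensen's inequality applied to (\ref{alpha}) gives $(1-q)H_k\le\alpha_k(q)(k\Theta-2H_k)$. If $\Theta\le3H$, then in the limit $\alpha(q)\ge1-q$. Thus $\gamma(q)\le1$, and $\gamma=1$.\\

For genericity we use a theorem of Solomyak and Takahashi \cite[Theorem 2.10]{st}; see also \cite[Section 1.4]{rap}. Let maps $\phi_{i,t}$ send a compact interval into its interior, with $0<|\phi_{i,t}'|<1$. Let them be jointly analytic in the point and in a parameter $t$ from a compact interval. Suppose that no two different infinite compositions have the same limit point for all $t$. Then exponential separation holds outside a set of $t$ of Hausdorff dimension zero.

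The tuples of positive matrices with stochastic sum form a convex set. Choose a base point in it where the $M_s$ are invertible and the $f_s$ have disjoint images. A small perturbation of matrices of rank one with different row directions will do. At this point, different infinite compositions have different limits.

Consider a segment starting at the base point. The maps extend to uniform holomorphic contractions near it, so the limit points are analytic along the whole segment. No two of them can then agree on a subsegment. The determinants vanish at only finitely many points of the segment, and the quoted theorem applies between those points. Integration in polar coordinates shows that almost every source is separated. This completes the proof of Theorem \ref{two}.

\subsection{Example}

For rational matrices, separation holds as soon as different words of equal length give different maps. Indeed, two different M\"obius maps differ at one of any three fixed rational points. For words of length $m$, their values there are fractions with denominators at most $C^m$.

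The noisy Markov chain of the introduction has
\[
M_0=\frac1{30}\begin{pmatrix}18&1\\2&9\end{pmatrix},\qquad
M_1=\frac1{30}\begin{pmatrix}9&2\\1&18\end{pmatrix}.
\]
Both determinants equal $8/45$. The vector $\pi M_0$ is not a multiple of $\pi=(1/2,1/2)$, and $M_0\one$ is not a multiple of $\one$, so the source is regular. On the odds $z=u_1/u_2$ the two symbols act by
\[
z\mapsto2\cdot\frac{9z+1}{z+9},\qquad z\mapsto\frac12\cdot\frac{9z+1}{z+9}.
\]
If $z$ is rational with nonzero $2$-adic valuation, then $(9z+1)/(z+9)$ has valuation zero. The new odds therefore have valuation $1$ or $-1$, according to the symbol. Starting from $z=2$, we can recover a word of known length from the final odds, one symbol at a time. So the source is separated.

The entropy rate is at least that of the noise, so $3H\ge\lg(27/4)>\lg(45/8)=\Theta$. Theorem \ref{two} gives
\[
\Delta H_K=K^{-1+o(1)} .
\]

\section{Conclusions}

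For a regular hidden Markov source, the best loss of a coding automaton is, up to logarithmic factors, the error of quantizing the belief together with one fractional bit. Every lossless automaton must store both, and a backward decoded automaton needs little more. For almost every source with two hidden states this determines the exponent of the loss.

The results have the following limits:
\begin{itemize}
\item The bounds of Theorem \ref{main} differ by a factor of order $(\lg K)^6$.
\item Our coder has a general prefix code at each state. We have not shown that tabled ANS in its original form attains the same bound.
\item The lower bound concerns encoders that read the data once. It does not cover the two-pass use of ANS, in which the probabilities for a whole block are stored first.
\item For $d\ge3$ we have reduced the exponent to a quantization problem, but have not computed it.
\end{itemize}
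It remains to find out whether $\Delta H_K\asymp Q_K$, and whether the same exponents hold when only the decoder is required to have few states.

\end{document}
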